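# The Price of Dimension in Dissimilarity Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study fixed-confidence identification of the two most dissimilar arms among $K$ arms with $d$-dimensional observations. For this problem, Battellani, Metelli and Trovò (2024) proved a sample complexity $\widetilde O(HP\cdot\max\{d,\log(1/\delta)\})$, where $HP$ sums the inverse squared gaps, and a lower bound that does not involve $d$. We propose `Optimistic Pairs with Verification` (`OPV`), which improves this guarantee for every seminorm under the same assumptions. For the Euclidean norm, we determine the minimax sample complexity up to universal constants. With diameter at least $w$ and gaps at least $\Delta$, it is

$$K\left(1+\frac{\sigma^2\lambda}{\Delta^2}+\frac{\sigma^2\sqrt{d\lambda}}{w\Delta}\right),\qquad \lambda=\min\{d,\log K\}+\log\frac1\delta .$$

Thus, in high dimension, $d$ is replaced by $\sqrt d$ and multiplies only the first power of the inverse gap. We also prove a lower bound for each individual Euclidean instance, which `OPV` matches up to an iterated logarithm when $\delta\le 1/K$. Finally, we obtain nearly matching worst-case bounds for all $p$-norms with $1\le p<\infty$.

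## 1 INTRODUCTION

In fixed-confidence Best-Arm Identification (BAI), a learner samples arms sequentially until it can name the best one with error probability at most $\delta$ (Even-Dar et al., 2002). *Dissimilarity bandits* (Battellani et al., 2024) are a variant with vector observations. The target is the pair of arms whose means are farthest apart in a given seminorm.

Battellani et al. (2024, Theorem 3.3) showed that their elimination algorithm `SED` needs, beyond one initial pull per arm, a number of samples of order

$$\sum_{i}\frac{\sigma^2L^2}{\Delta_i^2}\max\left\{d,\ \log\frac{K\sigma^2L^2}{\delta\Delta_i^2}\right\}.\tag{1}$$

Here $\Delta_i$ is the gap of arm $i$, and $L$ is the Lipschitz constant of the seminorm, which their notation hides. Their lower bound has $\log(1/\delta)$ in place of the maximum. To our knowledge, these are the best bounds available for the problem.

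**Motivation** In the water-monitoring application behind the model, an observation is an image, so $d$ can be far larger than $\log(1/\delta)$. The two bounds then differ by a factor of almost $d$. This factor arises because `SED` locates every mean vector, although the task only requires distances. We ask how much of it is necessary.

**Original Contributions** We give:

- the `OPV` algorithm and a sample complexity bound that improves (1) for every seminorm, by a factor as large as $d$ for the Euclidean norm (Section 3);
- a dimension-dependent lower bound for every Euclidean instance (Theorem 4.1);
- the Euclidean minimax sample complexity, up to universal constants and jointly in all parameters (Theorem 4.2);
- worst-case bounds for $p$-norms that are tight up to logarithms and separate even integers $p$ from all other values (Theorem 4.3).

All proofs are in Appendix A.

## 2 PROBLEM FORMULATION

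**Notation** There are $K\ge3$ arms. Pulling arm $i$ returns an independent observation in $\mathbb R^d$ with mean $\mu_i$. We write $g$ for a standard Gaussian vector. The constants $c,C,C'>0$ may change between lines. They are universal, except that they may depend on $p$ in statements about $p$-norms. We keep the two assumptions of Battellani et al. (2024).

**Assumption 2.1** (Noise). *The coordinates of each centered observation are independent and $\sigma^2$-subgaussian. The learner knows $\sigma$, but not the noise distributions.*

**Assumption 2.2** (Dissimilarity). *The dissimilarity of a pair $P=\{i,j\}$ is $w(P)=\|\mu_i-\mu_j\|$ for a known seminorm $\|\cdot\|$.*

We describe the seminorm through

$$L=\max_{\|x\|_2=1}\|x\|,\qquad d_*=\frac{\mathbb E\|g\|^2}{L^2}\in[1,d],\qquad \Psi(r,s)=\sup_{\|x\|\le r}\mathbb E\|x+sg\|.$$

The function $\Psi$ is positively homogeneous, nondecreasing in $r$ and convex in $s$. It satisfies $r\le\Psi(r,s)\le r+sL\sqrt{d_*}$. The largest noise level that inflates a distance $w$ by at most $\varepsilon$ on average is

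$$\rho(w,\varepsilon)=\max\{s\ge0:\Psi(w,s)\le w+\varepsilon\}\ \ge\ \frac{\varepsilon}{L\sqrt{d_*}}.\tag{2}$$

**Optimality** The maximizer $P^*$ of $w(P)$ is assumed unique, and $w^*=w(P^*)$ is the *diameter*. For $i\notin P^*$, let $\Delta_i=w^*-\max_{j\neq i}w(\{i,j\})$. Let $\Delta_{\min}$ be the smallest of these gaps, and let $HP=\sum_{i\notin P^*}\sigma^2/\Delta_i^2$. For $i\in P^*$, set $\Delta_i=\Delta_{\min}$. The triangle inequality and the definitions give

$$0<\Delta_i\le w^*/2,\qquad w(P)\le w^*-\Delta_i\quad\text{whenever } i\in P\ne P^*.\tag{3}$$

**Best-Arm Identification Framework** An algorithm is *$\delta$-correct* if, on every instance, it stops and returns $P^*$ with probability at least $1-\delta$. Its total number of pulls is $\tau$.

For $0<\Delta\le w$, let $\mathcal M(w,\Delta)$ be the class of instances with $w^*\ge w$ and $\Delta_{\min}\ge\Delta$. The *minimax sample complexity* $\mathcal T(w,\Delta)$ is the infimum of the $T$ for which some $\delta$-correct algorithm returns $P^*$ within $T$ pulls, with probability at least $1-\delta$, on every instance of this class.

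## 3 ALGORITHM

`OPV` keeps an optimistic index for each pair and samples the two pairs with the highest indices. At geometrically spaced times, it tests the most frequent leader on fresh data.

It uses a confidence set $\mathcal C\subseteq[0,\infty)$ for the dissimilarity of a single pair, computed from $n$ observations of each of the two arms at a level $\ell\ge1$. Section 3.1 constructs this set. By convention, $\sup\emptyset=\inf\emptyset=0$.

Given an integer $n_0\ge1$, define for $k\ge0$

$$n_k=2^kn_0,\qquad \kappa_k=\log\frac{16(k+1)^2}{\delta},\qquad b_k=\frac{5\sigma L(\sqrt{d_*}+\sqrt{2\kappa_k})}{\sqrt{n_k}}.$$

The pulls in Lines 1 and 4 below are *exploration pulls*, and only these enter the indices. Let $k_i$ be the largest $k$ such that arm $i$ has at least $n_k$ exploration pulls. Let $\widehat\mu_{i,k}$ be the average of the first $n_k$ of them. The index $U_{\{i,j\}}$ takes one of two forms.

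- If $\log K\le d_*$, then $U_{\{i,j\}}=\sup\mathcal C$. The set uses the first $n_k$ exploration pulls of both arms at level $\kappa_k+2\log K$, where $k=\min\{k_i,k_j\}$.
- If $\log K>d_*$, then $U_{\{i,j\}}=\|\widehat\mu_{i,k_i}-\widehat\mu_{j,k_j}\|+b_{k_i}+b_{k_j}$.

**Algorithm 1** `OPV`

**Input:** confidence $\delta\in(0,1)$, integer $n_0\ge1$ (by default $n_0=1$)

1. Pull every arm $n_0$ times.
2. **for** $t=1,2,\dots$ **do**
3. &emsp;Let $P_t,Q_t$ be the pairs with the largest and second largest index, and set $u_t=U_{Q_t}$.
4. &emsp;Pull every arm of $P_t\cup Q_t$ once.
5. &emsp;**if** $t=n_k$ for some $k$ **then**
6. &emsp;&emsp;Let $\widehat P$ be a most frequent pair among $P_1,\dots,P_t$.
7. &emsp;&emsp;Pull both arms of $\widehat P$ another $t$ times, and compute $\mathcal C$ from these pulls at level $\kappa_k$.
8. &emsp;&emsp;**if** $\inf\mathcal C>\min\{u_{t'}:t'\le t,\ P_{t'}=\widehat P\}$ **then return** $\widehat P$.

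### 3.1 Confidence Sets for a Dissimilarity

Subtracting the observations of two arms gives $n$ independent vectors with mean $x=\mu_i-\mu_j$. Let $\bar Y$ be their average. The coordinates of $\bar Y-x$ are independent and $s^2$-subgaussian, with $s=\sigma\sqrt{2/n}$.

**General Seminorms** The dimension affects the bias of $\|\bar Y\|$, but not the deviation terms in the following bound.

**Lemma 3.1** (Seminorm Concentration). *Let $\xi$ have independent, centered, $s^2$-subgaussian coordinates. For all $x$ and $\ell>0$, each of the two inequalities*

$$\|x\|-Ls\sqrt{2\ell}\ \le\ \|x+\xi\|\ \le\ \Psi(\|x\|,5s)+5Ls\sqrt{2\ell}$$

*holds with probability at least $1-e^{-\ell}$.*

We therefore take

$$\mathcal C=\left\{r\ge0:\ r-Ls\sqrt{2\ell}\le\|\bar Y\|\le\Psi(r,5s)+5Ls\sqrt{2\ell}\right\}.\tag{4}$$

For a $p$-norm with $1\le p<2$, we replace $\Psi(r,s)$ by its explicit upper bound $(r^p+ds^p)^{1/p}$.

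**$p$-Norms with $p\ge2$** For these norms the bias can be reduced without knowing the noise. Let $f(t)=|t|^p$, and set

$$(m,D)=\begin{cases}(p,\ \sqrt{d\ell})&\text{if $p$ is an even integer,}\\ (\lceil p\rceil-1,\ d)&\text{otherwise.}\end{cases}$$

Form $m+1$ disjoint blocks of $\lfloor n/(m+1)\rfloor$ differences, with averages $Y^{(0)},\dots,Y^{(m)}$. Define

$$\widehat F=\sum_{k=1}^d\sum_{j=0}^m\frac{f^{(j)}(Y^{(0)}_k)}{j!}\prod_{l=1}^j\left(Y^{(l)}_k-Y^{(0)}_k\right).$$

**Lemma 3.2** (Debiased Estimator Concentration). *For $n\ge m+1$ and $\ell\ge1$, with probability at least $1-e^{-\ell}$,*

$$\big|\widehat F-\|x\|_p^p\big|\le A\|x\|_p^{p-1}+B,\qquad\text{where } A=Cs\sqrt\ell,\quad B=Cs^p(\ell^{p/2}+D).$$

We take $\mathcal C=[0,\infty)$ if $n\le m$, and otherwise

$$\mathcal C=\{r\ge0:\ |\widehat F-r^p|\le Ar^{p-1}+B\}.\tag{5}$$

**Resolution** The cost of resolving a difference $\varepsilon$ near the distance $w$ is

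$$N(w,\varepsilon,\ell)=1+\frac{\sigma^2L^2\ell}{\varepsilon^2}+\sigma^2R,\qquad 
R=\begin{cases}\rho(w,\varepsilon)^{-2}&\text{(a) any seminorm,}\\[3pt] \left(\dfrac{\sqrt{d\ell}}{w^{p-1}\varepsilon}\right)^{2/p}&\text{(b) $p$-norm, $p$ even,}\\[8pt] \left(\dfrac{d}{w^{p-1}\varepsilon}\right)^{2/p}&\text{(c) $p$-norm, other } p\in[1,\infty).\end{cases}$$

Case (a) uses (4), and cases (b) and (c) use the sets given above for $p$-norms. In every case, $N$ is nondecreasing in $\ell$, and $N(w,\varepsilon,a\ell)\le aN(w,\varepsilon,\ell)$ for $a\ge1$.

**Lemma 3.3** (Coverage and Resolution). *In each of the cases (a)–(c):*

1. *$\mathbb P(\|x\|\in\mathcal C)\ge1-2e^{-\ell}$.*
2. *Let $0<\varepsilon\le w$, $r\in[w/2,w]$ and $n\ge CN(w,\varepsilon,\ell)$. Then $\mathcal C$ never contains both a point $r_1\le r$ and a point $r_2\ge r+\varepsilon/4$.*

### 3.2 Sample Complexity Analysis

Define

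$$\lambda=\min\{d_*,\log K\}+\log\frac1\delta,\qquad \ell_i=\lambda+\log\log\left(e^e+\frac{N(w^*,\Delta_i,\lambda)}{n_0}\right).$$

**Theorem 3.4.** *Under Assumptions 2.1 and 2.2, in each of the cases (a)–(c), with probability at least $1-\delta$, `OPV` returns $P^*$ and*

$$\tau\le C\left(Kn_0+\sum_{i\notin P^*}N(w^*,\Delta_i,\ell_i)\right).$$

With $n_0=1$, the algorithm uses no information about the diameter or the gaps. For the Euclidean norm we have $L=1$ and $d_*=d$, and the bound reads

$$\tau\le C\left(K+\sigma^2\sum_{i\notin P^*}\left[\frac{\ell_i}{\Delta_i^2}+\frac{\sqrt{d\,\ell_i}}{w^*\Delta_i}\right]\right).\tag{6}$$

For an arbitrary seminorm, even the crude estimate (2) gives

$$\tau\le C\left(K+\sum_{i\notin P^*}\frac{\sigma^2L^2}{\Delta_i^2}\left[d_*+\log\frac1\delta+\log\log\left(e^e+\frac{\sigma^2L^2}{\Delta_i^2}\right)\right]\right).\tag{7}$$

Compared with (1), this replaces $d$ by $d_*\le d$, removes $\log K$, and turns the logarithm of the inverse gap into an iterated logarithm.

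## 4 LOWER BOUND

Throughout this section, $\delta\le1/100$. A *Gaussian instance* has noise $\mathcal N(0,\sigma^2I)$ on every arm. Our first result shows that both terms of (6) are needed for every configuration of the means.

**Theorem 4.1.** *For the Euclidean norm, every $\delta$-correct algorithm satisfies, on every Gaussian instance and with probability at least $1/2$,*

$$\tau\ge c\left(K+\sigma^2\sum_{i\notin P^*}\left[\frac{\log(1/\delta)}{\Delta_i^2}+\frac{\sqrt{d\log(1/\delta)}}{w^*\Delta_i}\right]\right).$$

The same bound, halved, holds for $\mathbb E[\tau]$. If $\delta\le1/K$ or $\delta\le e^{-d}$, it matches (6) up to the iterated logarithm.

For larger $\delta$, the upper bound contains the extra term $\min\{d,\log K\}$. In scalar BAI, median elimination removes the analogous $\log K$ (Even-Dar et al., 2002). Here it cannot be removed from either term.

**Theorem 4.2.** *For the Euclidean norm, all $K\ge3$, $d\ge1$ and $0<\Delta\le w$, and with $\lambda=\min\{d,\log K\}+\log(1/\delta)$,*

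$$\mathcal T(w,\Delta)=\Theta\left(K\left[1+\frac{\sigma^2\lambda}{\Delta^2}+\frac{\sigma^2\sqrt{d\lambda}}{w\Delta}\right]\right),$$

*with universal constants. `OPV` with $n_0=\lceil N(w,\Delta,\lambda)\rceil$ attains this rate.*

The lower bound gives the arms random high-dimensional labels, and the optimal pair is the one whose labels agree. No single arm reveals that it belongs to this pair. We show that adaptive sampling cannot locate the pair before a constant fraction of the arms has been sampled heavily.

**Theorem 4.3.** *For a $p$-norm with $1\le p<\infty$ and $0<\Delta\le w$, we have $\mathcal T(w,\Delta)\le CKN(w,\Delta,\lambda)$, with $N$ as in case (b) or (c). If $p$ is an even integer, then*

$$\mathcal T(w,\Delta)\ge cKN(w,\Delta,\log(1/\delta)).$$

*For any other $p$, this lower bound holds with $R$ divided by $\log(ed)$, provided that $\Delta\le w/\log^p(ed)$.*

## 5 DISCUSSION

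Table 1 compares the guarantees of the two algorithms.

| Dissimilarity | `SED` | `OPV` | Optimality of `OPV` |
|---|---|---|---|
| Euclidean | $d/\Delta^2$ | $1/\Delta^2+\sqrt d/(w\Delta)$ | every Gaussian instance |
| $p$-norm, $p$ even | $d/\Delta^2$ | $1/\Delta^2+(\sqrt d/(w^{p-1}\Delta))^{2/p}$ | worst case |
| other $p$-norms | $L^2d/\Delta^2$ | $L^2/\Delta^2+(d/(w^{p-1}\Delta))^{2/p}$ | worst case, in the range of Theorem 4.3 |
| any seminorm | $L^2d/\Delta^2$ | $L^2/\Delta^2+\rho(w,\Delta)^{-2}$ | not claimed |

Table 1: Cost of an arm with gap $\Delta$ at diameter $w$, in units of $\sigma^2$ and without logarithmic factors.

### 5.1 Low-Dimensional Case

If $d\le\log K$, the rate in Theorem 4.2 becomes $K(1+\sigma^2(d+\log(1/\delta))/\Delta^2)$. The factor $d$ in (1) is therefore necessary in the worst case when there are exponentially many arms. In this regime, `OPV` improves only the logarithmic terms.

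### 5.2 High-Dimensional Case

Fix $K$ and $\delta$, and ignore the iterated logarithm. The sum in (6) is then at most of order $\sqrt d\cdot HP$, against $d\cdot HP$ for `SED`. Moreover, an arm with $\Delta_i\le w^*/\sqrt d$ costs no more than it would in one dimension.

Case (a) gives similar savings for other seminorms. For a weighted distance $\|x\|=\|Wx\|_2$, Jensen's inequality gives $\rho(w,\varepsilon)^{-2}\le\|W\|_F^2/(2w\varepsilon)$, so the dimension again leaves the leading term. For the maximum norm, $d_*=O(\log(2d))$, and (7) is logarithmic in $d$.

## 6 RELATED WORKS

**Pure Exploration** The model, the gaps and the index $HP$ are due to Battellani et al. (2024), whose lower bound contains the $\log(1/\delta)/\Delta_i^2$ term of Theorem 4.1 in expectation. The closest high-dimensional result is by Thuot et al. (2024), on clustering arms with equal means. They use unbiased estimates of squared distances and obtain a minimax budget with a $\sqrt d$ term. Their task separates zero from nonzero distances, whereas ours compares large and nearly equal ones.

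Our sampling rule is in the style of LUCB (Kalyanakrishnan et al., 2012). Avoiding a union bound through arm-specific random confidence levels is an idea of Jamieson et al. (2014) and Simchowitz et al. (2017). The latter also truncate the observation table in lower bounds, as we do. For scalar BAI, Aronow et al. (2026) and Yao et al. (2026) determine the instance-wise complexity at moderate confidence. We do not obtain the vector analogue of that refinement.

**Norm Estimation and Testing** The special role of even $p$ is known from Lepski et al. (1999) and Collier et al. (2020). Kania et al. (2025) study how the rate for testing a $p$-norm of a single Gaussian mean depends on the radius, which is the non-sequential counterpart of Lemma 3.3. Sample-split Taylor estimators appear in Nemirovski (2000) and Koltchinskii and Li (2023). The role of $\mathbb E\|g\|$ in mean estimation is discussed by Lugosi and Mendelson (2019).

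The Gaussian comparison behind Lemma 3.1 is known (van Handel, 2025; Davis and Power, 2026), and we include a proof only to fix a constant. Our lower bounds use the priors of Ingster and Suslina (2003), moment matching (Lepski et al., 1999; Cai and Low, 2011), and a soft-covering argument in the spirit of Wyner (1975).

## 7 CONCLUSION

We have improved the sample complexity of dissimilarity bandits for every seminorm and determined the Euclidean minimax rate up to constants. The dependence on the dimension is linear when the arms are exponentially many. With few arms it is $\sqrt d$, and it becomes negligible for gaps that are small relative to the diameter.

Two questions remain open: the optimal rate for an arbitrary seminorm, and the exact instance-wise complexity at moderate confidence. Our study is theoretical, and we have not optimized the constants.

## References

Aronow, P. M., Kallus, N., and Lopatto, P. (2026). A positive resolution of the gap-entropy conjecture. arXiv:2609.10529.

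Battellani, P., Metelli, A. M., and Trovò, F. (2024). Dissimilarity bandits. *AISTATS*, PMLR 238:3637–3645.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 39.

Collier, O., Comminges, L., and Tsybakov, A. B. (2020). On estimation of nonsmooth functionals of sparse normal means. *Bernoulli*, 26.

Davis, D. and Power, S. (2026). The sharp one-dimensional convex sub-Gaussian comparison constant. arXiv:2604.03170.

Even-Dar, E., Mannor, S., and Mansour, Y. (2002). PAC bounds for multi-armed bandit and Markov decision processes. *COLT*.

Hitczenko, P., Montgomery-Smith, S. J., and Oleszkiewicz, K. (1997). Moment inequalities for sums of certain independent symmetric random variables. *Studia Mathematica*, 123.

Ingster, Y. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

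Jamieson, K., Malloy, M., Nowak, R., and Bubeck, S. (2014). lil'UCB: An optimal exploration algorithm for multi-armed bandits. *COLT*.

Kalyanakrishnan, S., Tewari, A., Auer, P., and Stone, P. (2012). PAC subset selection in stochastic multi-armed bandits. *ICML*.

Kania, L., Manole, T., Wasserman, L., and Balakrishnan, S. (2025). Testing imprecise hypotheses. arXiv:2510.20717.

Koltchinskii, V. and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. arXiv preprint.

Kuchibhotla, A. K. and Chakrabortty, A. (2022). Moving beyond sub-Gaussianity in high-dimensional statistics. *Information and Inference*, 11.

Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113.

Lugosi, G. and Mendelson, S. (2019). Near-optimal mean estimators with respect to general norms. *Probability Theory and Related Fields*, 175.

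Nemirovski, A. (2000). *Topics in Non-Parametric Statistics*. Saint-Flour lecture notes, Springer.

Simchowitz, M., Jamieson, K., and Recht, B. (2017). The simulator: Understanding adaptive sampling in the moderate-confidence regime. *COLT*.

Thuot, V., Carpentier, A., Giraud, C., and Verzelen, N. (2024). Active clustering with bandit feedback. arXiv:2406.11485.

van Handel, R. (2025). On the subgaussian comparison theorem. arXiv:2512.18588.

Wyner, A. D. (1975). The common information of two dependent random variables. *IEEE Transactions on Information Theory*, 21.

Yao, J., Zhao, J., and Zhou, X. (2026). Gap entropy and almost instance-wise optimal best-arm identification. arXiv:2609.13703.

# Supplementary Material

## A Proofs

Write $|X|_q=(\mathbb E|X|^q)^{1/q}$. Besides textbook inequalities, we use two published facts.

- **(F1)** Let $0<\alpha\le1$, and let $V_1,\dots,V_d$ be independent and symmetric with $\mathbb E\exp(|V_k|^\alpha)\le2$. Then $|\sum_kV_k|_q\le C_\alpha(\sqrt{qd}+q^{1/\alpha})$ for $q\ge2$ (Hitczenko et al., 1997; Kuchibhotla and Chakrabortty, 2022).
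- **(F2)** Suppose $p\ge1$ is not an even integer. For every integer $m\ge1$, there are probability measures $\nu_0,\nu_1$ on $[-1,1]$ with the same first $m$ moments and $\int|t|^p\,d(\nu_1-\nu_0)\ge c_pm^{-p}$. This is the dual form of Bernstein's theorem on polynomial approximation of $|t|^p$ (see Lepski et al., 1999; Collier et al., 2020).

We regard the observations as a table drawn in advance, with one infinite row per arm. For `OPV`, the pulls of Line 7 come from a separate table.

### A.1 Upper Bound

**Proof of Lemma 3.1.** By the Hahn–Banach theorem, there is a vector $u$ with $\langle u,x\rangle=\|x\|$ and $\langle u,\cdot\rangle\le\|\cdot\|$. In particular, $\|u\|_2\le L$. Then $\|x+\xi\|\ge\|x\|+\langle u,\xi\rangle$, and the last term is $L^2s^2$-subgaussian. This proves the first inequality.

For the second, let $X$ be centered and $1$-subgaussian, and let $G$ be standard normal with density $\phi$. For $t\ge0$,

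$$\mathbb E(X-t)_+\le\int_t^\infty e^{-v^2/2}dv\le\pi\phi(t)\le\mathbb E[4G\,\mathbf 1_{G>t}]\le\mathbb E(5G-t)_+ .$$

Applying this to $-X$ and using $\mathbb EX=0$ extends the comparison to $t<0$. Hence $X$ is dominated by $5G$ in the convex order. Replacing the independent coordinates one at a time, we find that $\xi$ is dominated by $5sg$. For $\theta>0$, convexity and Gaussian concentration give

$$\mathbb Ee^{\theta\|x+\xi\|}\le\mathbb Ee^{\theta\|x+5sg\|}\le\exp\left(\theta\,\Psi(\|x\|,5s)+\theta^2(5Ls)^2/2\right).$$

Chernoff's bound concludes the proof. □

**Proof of Lemma 3.2.** The centered block averages have $Cs^2$-subgaussian coordinates. Let $W_k$ be the $k$-th summand of $\widehat F$ minus $|x_k|^p$, and let $M_k=\max_l|Y_k^{(l)}-x_k|$. The pairs $(W_k,M_k)$ are independent.

*Bias.* Given $Y^{(0)}$, the mean of the $k$-th summand is the degree-$m$ Taylor polynomial of $f$ at $Y_k^{(0)}$, evaluated at $x_k$. For even $p$, this equals $f(x_k)$. Otherwise, $f^{(m)}$ is Hölder with exponent $p-m\in(0,1]$, so the error is at most $C|Y_k^{(0)}-x_k|^p$. In both cases, $|\sum_k\mathbb EW_k|\le Cs^pD$.

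*Fluctuations.* The mean value theorem and the bounds $|f^{(j)}(y)|\le C|y|^{p-j}$ give

$$|W_k|\le CM_k(|x_k|+M_k)^{p-1}\le C'\left(|x_k|^{p-1}M_k+M_k^p\right).$$

Let $\epsilon_k$ be independent random signs, and let $q=2\ell$. By symmetrization and the contraction principle,

$$\Big|\sum_k(W_k-\mathbb EW_k)\Big|_q\le C\Big|\sum_k\epsilon_k|x_k|^{p-1}M_k\Big|_q+C\Big|\sum_k\epsilon_kM_k^p\Big|_q .$$

Each $\epsilon_kM_k$ is $Cs^2$-subgaussian. Since $2p-2\ge p$, the first term is at most

$$Cs\sqrt q\,\|x\|_{2p-2}^{p-1}\le Cs\sqrt q\,\|x\|_p^{p-1}.$$

By (F1) with $\alpha=2/p$, the second term is at most $Cs^p(\sqrt{qd}+q^{p/2})$. We conclude by Markov's inequality for the $q$-th moment. For non-even $p$, we also use $\sqrt{d\ell}\le d+\ell^{p/2}$. □

**Proof of Lemma 3.3.** Coverage follows from Lemmas 3.1 and 3.2. For resolution, suppose that $r_1,r_2\in\mathcal C$ are as in the statement.

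*Case (a).* Write $\rho=\rho(w,\varepsilon)$. For $C$ large enough, $s\le\rho/50$ and $Ls\sqrt\ell\le\varepsilon/70$. Since $5sw/r\le\rho$, homogeneity and convexity give

$$\Psi(r,5s)=\frac rw\,\Psi\left(w,\frac{5sw}r\right)\le r+\frac{5s\varepsilon}{\rho}\le r+\frac\varepsilon{10}.$$

By (4), $r_2\le\Psi(r_1,5s)+6Ls\sqrt{2\ell}<r+\varepsilon/4$, a contradiction.

*$p$-norms with $p<2$.* Jensen's inequality gives $\mathbb E|x_k+sg_k|^p\le(x_k^2+s^2)^{p/2}\le|x_k|^p+s^p$. Hence $\Psi(r,s)\le(r^p+ds^p)^{1/p}$, and coverage is preserved. This upper bound is also homogeneous, nondecreasing in $r$, convex in $s$, and equal to $r$ at $s=0$. The previous argument therefore applies, with $\rho$ defined by $d\rho^p=(w+\varepsilon)^p-w^p\ge w^{p-1}\varepsilon$.

*$p$-norms with $p\ge2$.* For $C$ large enough, $n\ge m+1$. By (5),

$$r_2^{p-1}(r_2-r_1)\le r_2^p-r_1^p\le2Ar_2^{p-1}+2B.$$

Hence $\varepsilon/4\le2A+2B(2/w)^{p-1}$. The condition on $n$ makes both $s\sqrt\ell/\varepsilon$ and $s^pD/(w^{p-1}\varepsilon)$ smaller than any prescribed constant. Since $\varepsilon\le w$, this is a contradiction. □

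**Proof of Theorem 3.4.** Write $G_i(\ell)=N(w^*,\Delta_i,\ell)$, $N_i=G_i(\ell_i)$ and $\lambda_k=\lambda+\log(k+1)$. Note that $\lambda\ge1$, $\kappa_k\le4\lambda_k$ and $\sum_ke^{-\kappa_k}\le\delta/8$.

*Step 1: the iterated logarithm.* For every $C$, there is a $C'$ such that

$$n_k\ge C'N_i\quad\Longrightarrow\quad n_k\ge C\,G_i(\lambda_k).\tag{8}$$

To see this, choose $a\ge2$ so that $\log(k+1)>a$ implies $2^k\ge C(1+\log(k+1))e^{\sqrt{k+1}}$.

If $\log(k+1)\le a\ell_i$, then $G_i(\lambda_k)\le(1+a)N_i$, and $C'=(1+a)C$ suffices. Otherwise, the definition of $\ell_i$ gives $G_i(\lambda)\le n_0e^{\sqrt{k+1}}$. Then $CG_i(\lambda_k)\le C(1+\log(k+1))G_i(\lambda)\le n_k$.

*Step 2: the indices.* We claim that, with probability at least $1-\delta/2$, there are thresholds $T_i$ with $\sum_iT_i\le C\sum_iN_i$ such that, at all times:

- (I) $U_{P^*}\ge w^*$;
- (II) if $P\ne P^*$ and each $i\in P$ has at least $T_i$ exploration pulls, then $U_P\le w^*-\Delta_{\min}/2$.

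Note that having $T_i$ pulls implies $n_{k_i}\ge T_i/2$.

Suppose first that $\log K\le d_*$. By Lemma 3.3(1) and a union bound over pairs and over $k$, all sets that define indices cover their targets with probability at least $1-\delta/8$. This gives (I).

The levels of these sets are at most $6\lambda_k$. Take $T_i=CN_i$, and let $i\in P$ be the arm with the smaller $k_i$. By (3) and (8), Lemma 3.3(2) applies with $w=w^*$, $\varepsilon=\Delta_i$ and $r=w^*-\Delta_i\ge w(P)$. It yields $U_P\le w^*-3\Delta_i/4$, which gives (II).

Suppose now that $\log K>d_*$. Let $Z_i$ be the least $z\ge0$ such that

$$\|\widehat\mu_{i,k}-\mu_i\|\le\frac{5\sigma L\big(\sqrt{d_*}+\sqrt{2(\kappa_k+z)}\big)}{\sqrt{n_k}}\qquad\text{for all }k.$$

Lemma 3.1 with $x=0$ gives $\mathbb P(Z_i>z)\le\delta e^{-z}/8$, and hence $\mathbb EZ_i\le\delta/8$. By a union bound and Markov's inequality, with probability at least $1-3\delta/8$,

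$$Z_i=0\ \text{ for both } i\in P^*,\qquad\sum_i\frac{Z_i}{\Delta_i^2}\le\sum_i\frac1{\Delta_i^2}.$$

The first property gives (I). The second shows that the thresholds $T_i=C(N_i+\sigma^2L^2Z_i/\Delta_i^2)$ have the required sum.

In this regime, $b_k^2\le C\sigma^2L^2\lambda_k/n_k$. By (8), whenever $n_k\ge T_i/2$,

$$\|\widehat\mu_{i,k}-\mu_i\|+b_k\le2b_k+5\sigma L\sqrt{2Z_i/n_k}\le\Delta_i/4.$$

For $P=\{i,j\}$ as in (II), we obtain from (3) that $U_P\le w(P)+(\Delta_i+\Delta_j)/4\le(w(P)+w^*)/2$. This gives (II).

*Step 3: correctness.* The pulls of Line 7 are fresh. Thus all the sets computed there cover their targets with probability at least $1-\delta/4$. From now on, we work on this event and on that of Step 2.

If $\widehat P\ne P^*$, then every round $t'$ with $P_{t'}=\widehat P$ has

$$u_{t'}\ge U_{P^*}\ge w^*>w(\widehat P)\ge\inf\mathcal C.$$

So a suboptimal pair is never returned.

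*Step 4: stopping.* Call round $t$ *early* if some $i\in P_t\cup Q_t$ has fewer than $T_i$ exploration pulls at its start. Each early round pulls such an arm, so there are at most $J=\sum_i\lceil T_i\rceil$ early rounds. In every other round, (I) and (II) force $P_t=P^*$ and $u_t\le w^*-\Delta_{\min}/2$.

Let $t=n_k$ be the first grid point exceeding both $2J$ and $CN_{i^*}$, where $i^*\in P^*$. If the algorithm reaches this round, then $\widehat P=P^*$, and the minimum in Line 8 is at most $w^*-\Delta_{\min}/2$.

By (8), Lemma 3.3(2) applies with $w=w^*$, $\varepsilon=\Delta_{\min}$ and $r=w^*-\Delta_{\min}/4$. Since $w^*\in\mathcal C$, it gives $\inf\mathcal C\ge w^*-\Delta_{\min}/4$. Hence the algorithm stops.

By then it has made at most $Kn_0+8t\le C(Kn_0+\sum_iN_i)$ pulls. Each of the two terms with $i\in P^*$ equals the term of an arm outside $P^*$ with gap $\Delta_{\min}$, which proves the theorem. □

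### A.2 Lower Bounds

Fix a $\delta$-correct algorithm with $\delta\le1/100$, and put $\ell=\log(1/\delta)$. All instances constructed below are Gaussian.

**Lemma A.1.** *Draw the means independently from laws $\pi_i$ under which a fixed pair $P^*$ is almost surely the unique optimum. Let $I$ be a nonempty set of arms outside $P^*$. For each $i\in I$, let $t_i>0$ and a law $\pi_i'$ satisfy:*

1. *after replacing $\pi_i$ by $\pi_i'$, almost surely some $P\ne P^*$ has $w(P)\ge w(P^*)$;*
2. *the laws $\mathbb Q_i,\mathbb Q_i'$ of the first $\lfloor t_i\rfloor$ observations of arm $i$ under $\pi_i,\pi_i'$ satisfy either $\mathrm{TV}(\mathbb Q_i,\mathbb Q_i')\le1/5$ or $\mathrm{KL}(\mathbb Q_i\|\mathbb Q_i')\le\ell/20$.*

*Then, for a set of means of positive prior probability, $\mathbb P(\tau>\frac12\sum_{i\in I}t_i)\ge1/2$.*

*Proof.* Consider means as in item 1. Some maximizing pair $\{j,j'\}$ differs from $P^*$. Add $\theta(\mu_j-\mu_{j'})$ to $\mu_j$ and subtract it from $\mu_{j'}$. For every $\theta>0$, this makes $\{j,j'\}$ the unique optimum. The probability of returning $P^*$ within a fixed number of pulls is continuous in the means. Letting $\theta\to0$, and then letting the number of pulls grow, shows that $P^*$ is returned with probability at most $\delta$.

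Let $E_i$ be the event that $P^*$ is returned after at most $t_i$ pulls of arm $i$. It depends on row $i$ only through its first $\lfloor t_i\rfloor$ entries. By item 2 and data processing, its probability under the original prior is at most

$$\delta+\frac15\qquad\text{or}\qquad\frac{\ell/20+\log2}{\ell}.$$

Both quantities are at most $0.21$.

If $P^*$ is returned and $\tau\le\frac12\sum t_i$, then $\sum t_i\mathbf 1_{E_i}\ge\frac12\sum t_i$. By Markov's inequality, this has probability at most $0.42$. Averaged over the prior, $\mathbb P(\tau\le\frac12\sum t_i)\le0.42+\delta<1/2$. □

**Proof of Theorem 4.1.** We apply Lemma A.1 with point masses $\pi_i$. Fix $i\notin P^*$, let $j$ be an arm farthest from $i$, and let $v$ be the unit vector along $\mu_i-\mu_j$.

The first alternative moves $\mu_i$ to $\mu_i+\Delta_iv$, which is at distance $w^*$ from $\mu_j$. The divergence for $n$ observations is $n\Delta_i^2/(2\sigma^2)$. Hence $t_i=\max\{1/2,\ \sigma^2\ell/(10\Delta_i^2)\}$ is admissible. This proves the theorem for $d=1$, where $\sqrt{d\ell}/(w^*\Delta_i)\le\ell/\Delta_i^2$.

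For $d\ge2$, let $e_1,\dots,e_{d-1}$ be an orthonormal basis of $v^\perp$. The second alternative is $\mu_i+a\sum_k\epsilon_ke_k$, with independent random signs and $(d-1)a^2=2w^*\Delta_i$. Its squared distance from $\mu_j$ is

$$(w^*-\Delta_i)^2+2w^*\Delta_i\ge(w^*)^2.$$

Put $b=a\sqrt n/\sigma$. The inequality $\log\cosh y\ge y^2/2-y^4/12$ gives

$$\mathrm{KL}(\mathbb Q_i\|\mathbb Q'_i)=(d-1)\left(\frac{b^2}2-\mathbb E\log\cosh(bg_1)\right)\le\frac{(d-1)b^4}4=\frac{(nw^*\Delta_i)^2}{(d-1)\sigma^4}.$$

Hence $t_i=\sigma^2\sqrt{(d-1)\ell/20}\,/(w^*\Delta_i)$ is also admissible. For each arm, we use the alternative with the larger $t_i$. □

The same first alternative gives, for any seminorm,

$$\mathcal T(w,\Delta)\ge cK\left(1+\sigma^2L^2\ell/\Delta^2\right).\tag{9}$$

Indeed, take $v$ with $\|v\|=1$ and $\|v\|_2=1/L$, and place the means at $0,\,2wv,\,\Delta v,\dots,\Delta v$. This *line instance* has diameter $2w$ and all gaps equal to $\Delta$. We apply Lemma A.1 with the alternative that moves $\Delta v$ to $0$.

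**Proof of Theorem 4.2.** For the upper bound, note that $N(w^*,\Delta_i,\lambda)\le n_0$ on $\mathcal M(w,\Delta)$. Hence $\ell_i\le3\lambda$, and Theorem 3.4 gives $\tau\le CKn_0$.

For the lower bound, Theorem 4.1 on the line instance gives $cKN(w,\Delta,\ell)$. Put $\lambda_\circ=\min\{d,\log K\}$. Since $\sqrt{\lambda}\le\sqrt{\lambda_\circ}+\sqrt\ell$, it remains to prove the two bounds

$$cK\frac{\sigma^2\lambda_\circ}{\Delta^2}\qquad\text{and}\qquad cK\frac{\sigma^2\sqrt{d\lambda_\circ}}{w\Delta}.\tag{10}$$

We may assume that $\lambda_\circ$ exceeds a large constant, since otherwise both follow from the bound already obtained.

*Step 1: geometry.* Let $q\le d-1$ and $h=48w$. Let $0<\alpha\le\beta\le h/4$ satisfy $\alpha\beta=3h\Delta$. Each arm has a label $z\in\{\pm q^{-1/2}\}^q$. A *left* arm has mean $(0,\alpha z)$ and a *right* arm has mean $(h,-\beta z)$, padded with zeros.

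Arms on the same side are within distance $h/2$. Arms on opposite sides, with labels $z$ and $z'$, have squared distance

$$h^2+\alpha^2+\beta^2+2\alpha\beta\langle z,z'\rangle.$$

Call a labeling *good* if one left–right pair has equal labels and all other left–right pairs have $\langle z,z'\rangle\le1/2$. That pair is then optimal, and $h\le w^*\le3h/2$. All gaps are at least $\min\{h/2,\ \alpha\beta/(2w^*)\}\ge\Delta$. So good labelings give instances in $\mathcal M(w,\Delta)$.

For a uniform label $z$ and a fixed label $z'$, Hoeffding's inequality gives

$$\mathbb P(\langle z,z'\rangle>1/2)\le e^{-q/8}.\tag{11}$$

*Step 2: likelihoods.* Observe a left arm $n$ times, and set $\eta=n\alpha^2/(q\sigma^2)$. If its label is $z=\epsilon/\sqrt q$, the sufficient statistics are $Y_k=\sqrt\eta\,\epsilon_k+g_k$. The density of the data given $z$, relative to their law under a uniform label, is

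$$\Lambda(z)=\prod_{k=1}^q(1+\epsilon_kH_k),\qquad H_k=\tanh(\sqrt\eta\,Y_k).$$

Under a uniform label, the $H_k$ are independent and symmetric, with

$$\mathbb EH_k^2\le\min\{1,\ \eta(1+\eta)\}\le2\eta.\tag{12}$$

The same holds for a right arm, with $\beta$ in place of $\alpha$ and a change of sign. Rounding $n$ down preserves (12).

*Step 3: the first bound in (10).* Take

$$q=\lfloor\lambda_\circ\rfloor-1,\quad\alpha=12\Delta,\quad\beta=12w,\quad\eta=\frac1{128},\quad n=\frac{\eta q\sigma^2}{\alpha^2},\quad M=\lceil e^{q/32}\rceil.$$

Draw $z_1,\dots,z_M$ independently and uniformly. For fixed data, the variables $\Lambda(z_j)$ are independent, with mean $1$ and second moment $\prod_k(1+H_k^2)$. Averaging also over data generated from an independent uniform label, (12) gives

$$\mathbb E\Big(\frac1M\sum_j\Lambda(z_j)-1\Big)^2\le\frac{e^{2\eta q}}M\le e^{-q/64}.$$

For large $q$, this bound and (11) let us fix $z_1,\dots,z_M$ with two properties:

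- $\langle z_1,z_j\rangle\le1/2$ for all $j\ne1$;
- the laws of $\lfloor n\rfloor$ observations of a left arm, under a uniform label and under a uniformly chosen $z_j$, are within $1/10$ in total variation.

Use $M$ right arms with these labels and one left arm with label $z_1$. The remaining $K-M-1\ge K/2$ arms are left arms and form the set $I$.

Under $\pi_i$, the label of $i\in I$ is uniform conditionally on $\langle z,z_j\rangle\le1/2$ for all $j$. This conditioning changes the law by at most $Me^{-q/8}\le1/10$ in total variation, and every resulting labeling is good. Under $\pi_i'$, the label is a uniformly chosen $z_j$, which creates a tie with $P^*$. Lemma A.1 with $t_i=n$ proves the first bound in (10).

*Step 4: the second bound in (10).* If $d\le33\log K$, then $\sqrt{d\lambda_\circ}\le6\lambda_\circ$, and the first bound implies the second. Otherwise, take

$$q=d-1\ge32\log K,\quad\alpha=\beta=12\sqrt{w\Delta},\quad\eta=\sqrt{\frac{\log K}{8q}},\quad n=\frac{\eta q\sigma^2}{\alpha^2},\quad T=\frac{Kn}{20}.$$

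Split the arms into two sides, each of size at least $K/3$. Under $\mathbb P_0$, all labels are independent and uniform. For a left arm $a$ and a right arm $b$, let $\mathbb P_{ab}$ be the same except that $a$ and $b$ share their label. By (11), the labeling under $\mathbb P_{ab}$ is good, with optimum $\{a,b\}$, with probability at least $1-K^2e^{-q/8}\ge1-K^{-2}$.

Run the algorithm for at most $T$ pulls. Let $S$ consist of the arms pulled more than $n$ times, together with the returned pair if there is one. Then $|S|\le K/20+2$.

Consider the event $F_{ab}=\{a\in S\text{ or }b\in S\}$. It is decided as soon as either arm is requested for the $(\lfloor n\rfloor+1)$-th time. It therefore depends on rows $a$ and $b$ only through their first $\lfloor n\rfloor$ entries. On these entries and all the other rows, the density of $\mathbb P_{ab}$ relative to $\mathbb P_0$ is

$$\Lambda_{ab}=\mathbb E_z[\Lambda_a(z)\Lambda_b(z)]=\prod_{k=1}^q(1+H_{a,k}H_{b,k}).$$

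Consequently,

$$\mathbb P_{ab}(F_{ab})\le\mathbb E_0[\Lambda_{ab}\mathbf 1_{a\in S}]+\mathbb E_0[\Lambda_{ab}\mathbf 1_{b\in S}].\tag{13}$$

By (12), $\mathbb E_0\Lambda_{ab}^2\le e^{4\eta^2q}=\sqrt K$. Under $\mathbb P_0$ and given row $a$, the variables $\Lambda_{ab}$ are independent across $b$ and have mean $1$. Their average $\bar\Lambda_a$ over $b$ thus satisfies

$$\mathbb E_0|\bar\Lambda_a-1|\le\sqrt{3\sqrt K/K}\le2K^{-1/4}.$$

Hence the first term of (13), averaged over $b$, is at most $\mathbb P_0(a\in S)+2K^{-1/4}$. The second term is handled symmetrically. Averaging over both $a$ and $b$, we obtain for large $K$

$$\operatorname*{avg}_{a,b}\,\mathbb P_{ab}(F_{ab})\le\frac{3\,\mathbb E_0|S|}K+4K^{-1/4}\le\frac3{20}+\frac6K+4K^{-1/4}<0.4.$$

Suppose that $\mathbb P(\tau\le T)\ge1/2$ on every good instance. Returning $\{a,b\}$ within $T$ pulls implies $F_{ab}$, so the average would be at least $(1-K^{-2})(1/2-\delta)>0.4$. This is a contradiction. Since $T\ge cK\sigma^2\sqrt{d\log K}/(w\Delta)$, the proof is complete. □

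**Proof of Theorem 4.3.** The upper bound follows as in Theorem 4.2. By (9), only the term $R$ remains to be proved. Since $L\ge1$ and $w\ge\Delta$, (9) also covers this term when $d$ is bounded. So we assume that $d$ is large, and set $q=d-1$.

*Geometry.* Let $h=Cw$ with $C$ large, and let $\Gamma=p(2h)^{p-1}\Delta$. Arm 1 has mean $(h,0)$, and arm $i\ge2$ has mean $(0,\theta_i)$ with $\theta_i\in\mathbb R^q$. Fix $\theta_2$ with $\|\theta_2\|_p^p=V$, where $V\le(h/4)^p$ is chosen below.

Suppose that $\|\theta_i\|_p^p\le V-\Gamma$ for all $i\ge3$. Then $P^*=\{1,2\}$ and $h\le w^*\le2h$. The other pairs containing arm 1 have gap at least $\Gamma/(p(2h)^{p-1})=\Delta$, and the remaining pairs have gap at least $h/2$. So the instance lies in $\mathcal M(w,\Delta)$. Any alternative with $\|\theta_i\|_p^p\ge V$ satisfies item 1 of Lemma A.1.

*Even $p$.* If $\ell>q$, then $R\le2\ell/\Delta^2$ and (9) suffices. Otherwise, take $k=\lceil\sqrt{q\ell}\rceil\le q$ disjoint blocks of $B=\lfloor q/k\rfloor$ coordinates. Let $V=\Gamma=ka^p$, which is at most $(h/4)^p$ for $C$ large.

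Under $\pi_i$, set $\theta_i=0$. Under $\pi_i'$, one uniformly chosen coordinate in each block equals $a$, independently across blocks, and the others vanish. For $b=a\sqrt n/\sigma\le1$, the likelihood ratio of a block under $\pi_i$ is

$$y=\frac1B\sum_{j=1}^Be^{bg_j-b^2/2}.$$

We have $\mathbb Ey=1$ and $\mathbb E(y-1)^4\le Cb^4/B^2$. Jensen's inequality gives $\mathbb Ey^{-2}\le e^{3b^2}$. By the Cauchy–Schwarz inequality,

$$-\mathbb E\log y\le\mathbb E[1/y-1]=\mathbb E[(y-1)^2/y]\le Cb^2/B.$$

The total divergence is at most $Ckb^2/B\le C'b^2\ell$. This is at most $\ell/20$ when $b$ is below a small constant. Lemma A.1 therefore applies with $t_i=c\sigma^2(k/\Gamma)^{2/p}$, which is at least a constant multiple of $\sigma^2R$.

*Other $p$.* Apply (F2) with $m=\lceil2\log d\rceil$, and put $\gamma=c_pm^{-p}/3$. Define $a$ and $V$ by

$$qa^p\gamma=\Gamma,\qquad V=qa^p\left(\int|t|^pd\nu_1-\gamma\right).$$

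The assumption $\Delta\le w/\log^p(ed)$ ensures that $V\le\Gamma/\gamma\le(h/4)^p$ for $C$ large.

Under $\pi_i$, the coordinates of $\theta_i/a$ are drawn independently from $\nu_0$, conditionally on $\|\theta_i\|_p^p\le V-\Gamma$. Under $\pi_i'$, they are drawn from $\nu_1$, conditionally on $\|\theta_i\|_p^p\ge V$. By Hoeffding's inequality, each conditioning removes probability at most $e^{-2q\gamma^2}\le1/20$.

Let $b=a\sqrt n/\sigma$ satisfy $b^2\le m/e^3$. Before conditioning, we expand the two densities of one coordinate in Hermite polynomials. Since the first $m$ moments agree, their total variation distance is at most

$$\Big(\sum_{j>m}\frac{b^{2j}}{j!}\Big)^{1/2}\le\Big(\sum_{j>m}e^{-2j}\Big)^{1/2}\le d^{-2}.$$

Summing over the coordinates and restoring the conditioning gives $\mathrm{TV}\le1/d+1/10\le1/5$. Lemma A.1 therefore applies with

$$t_i=\frac{\sigma^2m}{e^3a^2}=\frac{\sigma^2m}{e^3}\left(\frac{q\gamma}{\Gamma}\right)^{2/p}\ge\frac{c\,\sigma^2}{\log(ed)}\left(\frac d{w^{p-1}\Delta}\right)^{2/p}.\qquad\square$$
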